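# Basis Refinement with Linearly Many Features for Value Function Approximation in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comanici, Precup and Panangaden showed that $n$ steps of basis refinement approximate the optimal value function of a Markov Decision Process (MDP) with error $O(\gamma^n)$, provided that every refinement is as large as possible. We obtain this guarantee with $O(n)$ features, independently of the numbers of states and actions. For any given weighting of the states, we construct a refining sequence on which least squares value iteration is a contraction. The $n$-th basis is computed from $n+\log_{1/\gamma}n+O(\log\log n)$ Bellman backups. We also prove lower bounds for bases whose projections have maximum norm below $1/\gamma$. Linear size is necessary. For $\gamma$ close to one, the extra $\log_{1/\gamma}n$ steps of look-ahead are also necessary, and sequences that start from the reward partition need exponential size.

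## 1 Introduction

Methods for automatic feature construction in MDPs usually enlarge a basis until the value function computed from it is accurate. This is delicate in control problems, because a least squares projection composed with the Bellman optimality operator need not be a contraction. Comanici et al. [2015] studied such methods through the notion of *basis refinement*. Their main theorem bounds the error of the $n$-th basis by $\gamma^{n+1}\bar R/(1-\gamma)^2$, where $\bar R$ is the range of the rewards. It assumes that the first basis is the reward partition and that every later basis has maximal size, which can mean one feature per state after a single step. They leave open whether Bellman error features can be adapted to their framework in the control case.

Other approaches give parts of the desired guarantee. Aggregating states with similar values preserves contraction [Gordon, 1995, Tsitsiklis and Van Roy, 1996] and can be done adaptively [Bertsekas and Castañon, 1989, Chen et al., 2021]. However, it uses on the order of $1/\varepsilon$ features for error $\varepsilon$, which is exponential in $n$. Bellman error and Krylov bases grow linearly, but their guarantees concern a fixed policy [Parr et al., 2007, Xia and Wainwright, 2022], as do the stability results of Ghosh and Bellemare [2020]. For control, one can give up least squares and use a modified projection [Szita and Lőrincz, 2008], or approximate linear programming with learned features [Fathi and Lee, 2026].

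We show that small size and least squares stability can be had together. With $H=1/(1-\gamma)$, our refining sequence reaches error $\varepsilon\bar R$ with $O(H\log(2H/\varepsilon))$ features. The main idea is to *plant an error*. Before using a value iterate as a feature, we add to it a Haar function that is much larger than its true error. The correction needed at the next stage is then almost exactly this Haar function. As a result, the span remains a small perturbation of the span of a partition, although it approximates far better than a partition of the same size.

We also show that the construction is essentially optimal in $n$. Finally, if the initial basis of Comanici et al. is kept, we determine the best possible size for $\gamma$ near one to be $e^{\Theta(n)}$.

## 2 Background and notation

An MDP has finite sets of states $S$ and actions $A$, rewards $R^a$, transition kernels $P^a$, and a discount $\gamma\in(0,1)$. The optimal value $V^*$ is the fixed point of $T^*f=\max_a(R^a+\gamma P^af)$. Let $\bar R=\max_{a,s,s'}|R^a(s)-R^a(s')|$. We assume $\bar R>0$, since otherwise $V^*$ is constant. The value iterates are $V_0=H\min_s\max_aR^a(s)$ and $V_{t+1}=T^*V_t$. Since $0\le V_1-V_0\le\bar R$, monotonicity gives

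$$0\le V_{t+1}-V_t\le\gamma^t\bar R,\qquad 0\le V^*-V_t\le\gamma^tH\bar R. \tag{1}$$

Fix a strictly positive probability distribution $\mu$ on $S$. It defines the inner product and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$. Operators carry the induced norms, so $\|E^*\|_\infty=\|E\|_1$. We write $\chi(C)$ for the indicator of $C$, and $\Delta(\sim)$ for the set of indicators of the classes of an equivalence relation $\sim$.

A *basis* $\Gamma$ is a linearly independent set of functions on $S$, and $\Pi_\Gamma$ is the orthogonal projection onto its span. The value function computed from $\Gamma$ is the fixed point $V^*_\Gamma$ of $\Pi_\Gamma T^*$. One may instead solve the *reduced model*, whose value $\hat V^*_\Gamma$ is the fixed point of $f\mapsto\max_a\Pi_\Gamma(R^a+\gamma P^af)$. Comanici et al. use the latter for partitions. For general bases it need not lie in the span, so we take $V_\Gamma^*$ as the primary notion and give results for both.

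Following Comanici et al., write $s\sim_\Gamma s'$ if $f(s)=f(s')$ and $P^af(s)=P^af(s')$ for all $f\in\Gamma$ and $a\in A$. A basis $\Gamma'$ *refines* $\Gamma$, written $\Gamma\ltimes\Gamma'$, if $\operatorname{span}\Gamma\subseteq\operatorname{span}\Gamma'$ and

$$s\sim_\Gamma s'\iff g(s)=g(s')\ \text{ for all } g\in\Gamma'.$$

Let $s\equiv_1s'$ mean that $R^a(s)=R^a(s')$ for all $a$, and let $\equiv_{t+1}$ be $\sim_{\Delta(\equiv_t)}$. This is $t$-step bisimilarity. The hypotheses of their main theorem force $\operatorname{span}\Gamma_n=\operatorname{span}\Delta(\equiv_n)$. For example, if only one state is rewarded and the others reach it with distinct probabilities, then $|\Gamma_1|=2$ and $|\Gamma_2|=|S|$.

## 3 Refinement with few features

Once we move beyond partitions, we need a condition under which $V^*_\Gamma$ is well defined. We also need to measure how much a construction knows about the MDP.

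**Definition 3.1.** A basis $\Gamma$ is **stable** if $\gamma\|\Pi_\Gamma\|_\infty<1$.

For a stable basis, both projected operators are contractions in the maximum norm, as is the projected Bellman operator of every policy. The usual fixed point estimate gives

$$\|V^*_\Gamma-V^*\|_\infty\le\frac{\|\Pi_\Gamma V^*-V^*\|_\infty}{1-\gamma\|\Pi_\Gamma\|_\infty}\le\frac{1+\|\Pi_\Gamma\|_\infty}{1-\gamma\|\Pi_\Gamma\|_\infty}\ \min_{w\in\operatorname{span}\Gamma}\|w-V^*\|_\infty. \tag{2}$$

**Definition 3.2.** A **strategy** assigns to each MDP a sequence of bases with nested spans. It has **look-ahead** $t$ at step $n$ if $\Gamma_n$ is the same for any two MDPs on the same states and actions such that, in their disjoint union, each state is $\equiv_t$ to its own copy.

Maximal refinement has look-ahead $n$. A basis computed from $\bar R$ and $V_0,\dots,V_t$ has look-ahead $t$.

### 3.1 Planting errors

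Our first lemma is a version, for orthogonal projections, of the classical principle of small perturbations [Lindenstrauss and Tzafriri, 1977]. Perturbed partition spaces are also a standard tool in Banach space theory [Pełczyński and Rosenthal, 1975], where their dimension is exponential in the number of functions to be represented.

**Lemma 3.1.** *Let $L$ be spanned by indicators of disjoint sets, and let $\|E\|_\infty,\|E\|_1\le\eta\le1/20$. Then the orthogonal projection onto $(I+E)L$ has maximum norm at most $1+5\eta$.*

*Proof.* The orthogonal projection $\Pi_L$ onto $L$ has maximum norm at most one. Put $U=(I+E)\Pi_L$. On $L$, the operator $U^*U=I+\Pi_L(E+E^*+E^*E)$ has an inverse of norm at most $1/(1-2\eta-\eta^2)$. The required projection is $U(U^*U)^{-1}U^*$, whose norm is at most $(1+\eta)^2/(1-2\eta-\eta^2)\le1+5\eta$. □

We use a weighted Haar system on each set $C\subseteq S$. List its states as $c_0,c_1,\dots$ in order of nonincreasing weight. For $1\le r<|C|$ with $2^l\le r<2^{l+1}$, put

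$$B=\{c_k:k\equiv r \bmod 2^{l+1}\},\qquad B'=\{c_k:k\equiv r-2^l \bmod 2^{l+1}\},$$

$$h_{C,r}=\chi(B)-\frac{\mu(B)}{\mu(B')}\chi(B').$$

Call $m(h_{C,r})=\mu(B)$ the *mass* of $h_{C,r}$, and set $m(0)=0$. We need four properties.

* **(H1)** The functions $\chi(C),h_{C,1},\dots,h_{C,r-1}$ are orthogonal. They span the step functions of a partition of $C$ into $r$ blocks, each containing exactly one of $c_0,\dots,c_{r-1}$. We call these states *pivots*. This follows by induction, since $h_{C,r}$ has mean zero and splits the block $B\cup B'$.
* **(H2)** Each $h=h_{C,r}$ has $\|h\|_\infty=1$, $\|h\|_1=2m(h)$ and $\|h\|_2^2\ge m(h)$. Here we use $\mu(B)\le\mu(B')$.
* **(H3)** The mass is nonincreasing in $r$, by termwise comparison. Moreover, $\mu\{c_k:k\ge r\}\le2r\,m(h_{C,r})$, since this tail divides into runs of length at most $2^{l+1}$, each beginning with an element of $B$.
* **(H4)** For each $l$, the functions $h_{C,r}$ with $2^l\le r<2^{l+1}$ have disjoint supports.

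Given $\theta_0>0$, set

$$\rho=\frac1{300H},\quad D=3+2\lfloor\log_{1+\rho}(2/\rho)\rfloor,\quad\theta_j=\theta_0\rho^j,\quad\beta_j=\frac{\rho}{\log_2^2(2j)},\quad\delta_j=\frac{\theta_{j+1}\beta_j}{6Dj}.$$

Note that

$$\sum_{i\ge1}\beta_i/i\le\sum_{l\ge0}\beta_{2^l}\le2\rho. \tag{3}$$

Algorithm 1 reads increasingly accurate estimates $f_1,f_2,\dots$ of a function $f$ and produces nested subspaces.

> **Algorithm 1** Refinement with planted errors
>
> Start with $S_0=\emptyset$ and $W_0=\{0\}$. At stage $j=1,2,\dots$:
>
> 1. Let $S_j=S_{j-1}\cup\{s:|f_j(s)|\ge\theta_j\}$.
> 2. Split $S_j\setminus S_{j-1}$ into as few *cells* as possible, so that on each cell $f_j$ has constant sign and $\max|f_j|\le(1+\rho)\min|f_j|$.
> 3. Among the unselected Haar functions of all cells created so far, select one of greatest mass, taking the smallest available $r$ within its cell. Call it $h_j$. If none remains, let $h_j=0$.
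> 4. Let $w_j=f_j\chi(S_j)+\theta_{j+1}h_j$.
> 5. Obtain $W_j$ by adjoining to $W_{j-1}$ the function $w_j\chi(S_{j-1})$, and $w_j\chi(C)$ for each new cell $C$.

**Lemma 3.2.** *Suppose that the nonzero values of $f_1$ lie in an interval of length $\theta_0$, and that $\|f_j-f\|_\infty\le\delta_j$ for all $j$. Then for every $j\geq 1$:*

1. *$\dim W_j\le Dj$, $w_j\in W_j$ and $\|w_j-f\|_\infty\le2\theta_j$.*
2. *$W_j=(I+E_j)L_j$, where $L_j$ is the span of a partition of $S_j$, the operator $E_j$ vanishes on functions supported outside $S_j$, and $\|E_j\|_\infty,\|E_j\|_1\le14\rho$.*

*Proof.* For $j\ge2$, states of $S_j\setminus S_{j-1}$ satisfy $\theta_j\le|f_j|\le\theta_{j-1}+2\delta_{j-1}\le2\theta_j/\rho$. On $S_1$, two values of $f_1$ with the same sign have ratio at most $1+\theta_0/\theta_1\le2/\rho$. Hence each stage creates at most $D-1$ cells and adds at most $D$ features. These features sum to $w_j$. The error $|w_j-f|$ is at most $\theta_{j+1}+\delta_j$ on $S_j$, and at most $\theta_j+\delta_j$ elsewhere. This proves part 1.

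For part 2, let $L_j$ be spanned by $h_1,\dots,h_{j-1}$ and the indicators of the cells in $S_j$. By (H1), it is the span of a partition of $S_j$ with one pivot in each block, and $\dim L_j\le Dj$. Write $m_j=m(h_j)$. Since $h_j$ has the greatest available mass, summing (H3) over cells gives

$$\mu\{s\in S_j: s\text{ is not a pivot of }L_j\}\le2Dj\,m_j. \tag{4}$$

We argue by induction on $j$, assuming part 2 at all earlier stages.

*Cell features.* Suppose that $C$ was created at stage $k$, and let $c$ be the value of $f_k$ of least modulus on $C$. Since $|c|\ge\theta_k$, we have $w_k\chi(C)=c(\chi(C)+p_C)$ with $|p_C|\le2\rho\chi(C)$.

*Correction features.* For $1\le i<j$, put $g_i=(f_i-f_{i+1})\chi(S_i)/\theta_{i+1}$, so that $\|g_i\|_\infty\le\beta_i/(3Di)$. Let $J$ send a function to the element of $L_i$ with the same values at the pivots of $L_i$. By induction, $\|JE_i\|_\infty\le14\rho<1/20$. Therefore

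$$y_i=(I+E_i)(I+JE_i)^{-1}Jg_i$$

belongs to $W_i$, agrees with $g_i$ at those pivots, and satisfies $\|y_i\|_\infty\le2\|g_i\|_\infty$. The function $e_i=g_i-y_i$ is supported on the non-pivots of $S_i$. By (4),

$$\|e_i\|_\infty\le\frac{\beta_i}{Di},\qquad\|e_i\|_1\le2\beta_im_i. \tag{5}$$

Let $\alpha_i=1$ if $h_{i+1}$ is nonzero and its cell lies in $S_i$, and let $\alpha_i=0$ otherwise. If $\alpha_i=1$, then $h_{i+1}$ was available at stage $i$, so $m_{i+1}\le m_i$. Because $w_i,y_i\in W_i$, we can replace the feature $w_{i+1}\chi(S_i)$, without changing $W_{i+1}$, by

$$u_i=\frac{w_i-w_{i+1}\chi(S_i)}{\theta_{i+1}}-y_i=h_i-\rho\alpha_ih_{i+1}+e_i.$$

*Telescoping.* Set $p_j=-h_j$, and $p_i=e_i+\rho\alpha_ip_{i+1}$ for $i<j$. Then

$$h_i+p_i=u_i+\rho\alpha_i(h_{i+1}+p_{i+1}),\qquad h_j+p_j=0.$$

Thus $W_j$ is spanned by the functions $\chi(C)+p_C$ and $h_i+p_i$, $i<j$. Backward induction from (H2) and (5) gives

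$$\|p_i\|_\infty\le2\beta_i/i+\rho^{j-i},\qquad\|p_i\|_1\le(4\beta_i+2\rho^{j-i})m_i. \tag{6}$$

In particular, $p_i=0$ whenever $h_i=0$.

*The operator.* Define

$$E_j\varphi=\sum_{\text{cells } C\subseteq S_j}\frac{\langle\varphi,\chi(C)\rangle}{\mu(C)}\,p_C+\sum_{i<j,\ h_i\ne0}\frac{\langle\varphi,h_i\rangle}{\|h_i\|_2^2}\,p_i.$$

Orthogonality gives $(I+E_j)L_j=W_j$. The $p_C$ have disjoint supports, so (H2), (3) and (6) yield

$$\|E_j\|_\infty\le2\rho+2\sum_{i<j}\big(2\beta_i/i+\rho^{j-i}\big)\le14\rho.$$

For the other norm, $|h_i|/\|h_i\|_2^2\le1/m_i$ gives

$$\|E_j\|_1\le2\rho+\max_s\sum_{i<j:\ h_i(s)\ne0}\big(4\beta_i+2\rho^{j-i}\big).$$

The function $h_{C,r}$ cannot be selected before stage $r$. By (H4), the $\beta_i$ in the last sum therefore add up to at most $\sum_l\beta_{2^l}\le2\rho$. Hence $\|E_j\|_1\le14\rho$. □

### 3.2 Approximation guarantees

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for every finite MDP and every positive weighting $\mu$, one can construct bases $\Gamma_1\subseteq\Gamma_2\subseteq\cdots$ satisfying the following for all $n\ge1$.*

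*(a) $\Gamma_n\ltimes\Gamma_{n+1}$ and $\|\Pi_{\Gamma_n}\|_\infty\le1+(1-\gamma)/4$. In particular, $\Gamma_n$ is stable.*

*(b) $\|V^*_{\Gamma_n}-V^*\|_\infty\le\gamma^{n+1}\bar R$.*

*(c) $|\Gamma_n|\le C_0H\big(\ln(2H)+n\ln(1/\gamma)\big)$. For $\gamma\ge1/2$, this is $O(n+H\ln H)$.*

*(d) $\Gamma_n$ is computed from $\gamma$, $\mu$, $\bar R$ and $V_0,\dots,V_{t(n)}$, where*

$$t(n)\le n+4+\log_{1/\gamma}\big(C_0H^7\,n\ln^2(2n)\big).$$

*There are also sequences $\Gamma_n^a$, one for each action, that satisfy (a) and (c), have look-ahead $t(n)$, and whose reduced model $(\Pi_{\Gamma_n^a}R^a,\Pi_{\Gamma_n^a}P^a)_{a\in A}$ has optimal value within $\gamma^{n+1}\bar R$ of $V^*$.*

*Proof.* Take $\theta_0=2H\bar R$, and let $t_j$ be the least integer with $\theta_0\gamma^{t_j}\le\delta_j$. Fix a state $s_0$. Choose an injective function $p\ge0$ with $p(s_0)=0$, small enough that $\|p\|_\infty\le\rho\mu(s_0)$ and $|V_{t_1}(s_0)|\,\|p\|_\infty\le H\bar R$. Put

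$$z=\chi(\{s_0\})+p,\qquad f=V^*-V^*(s_0)z,\qquad f_j=V_{t_j}-V_{t_j}(s_0)z.$$

By (1), these functions satisfy the hypotheses of Lemma 3.2. Since $f_j(s_0)=0$, the state $s_0$ lies in no $S_j$. Let

$$j(n)=2+\left\lceil\frac{(n+1)\ln(1/\gamma)}{\ln(1/\rho)}\right\rceil.$$

The basis $\Gamma_n$ consists of $z$ and the features of stages $1,\dots,j(n)$, omitting any that depend linearly on earlier ones. Below, $j=j(n)$.

(a) The feature $z$ is injective, so both sides of the equivalence defining refinement say that $s=s'$. Next, $\operatorname{span}\Gamma_n=(I+E)L$, where $L=L_j+\mathbb R\chi(\{s_0\})$ and $E\varphi=E_j\varphi+\varphi(s_0)p$. Both norms of $E$ are at most $15\rho=1/(20H)$, and Lemma 3.1 applies.

(b) The span contains $V^*(s_0)z+w_j$, which is within $2\theta_j$ of $V^*$. By (2) and (a),

$$\|V^*_{\Gamma_n}-V^*\|_\infty\le\frac94\cdot\frac{4H}3\cdot2\theta_j=12H^2\rho^j\bar R\le\rho^{j-2}\bar R\le\gamma^{n+1}\bar R.$$

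(c) This follows from $|\Gamma_n|\le1+Dj$ and $D=O(H\ln(1/\rho))$.

(d) By definition, $t_j\le1+\log_{1/\gamma}\big(6Dj\log_2^2(2j)\rho^{-j-2}\big)$. We have $\rho^{-j-2}\le\rho^{-5}\gamma^{-n-1}$ and $D=O(H^2)$. Also $j\le5n/\gamma$, so $j\log_2^2(2j)=O(\gamma^{-2}n\ln^2(2n))$. Substituting gives the bound.

For the last assertion, apply the construction to each $Q^a=R^a+\gamma P^aV^*$, using $R^a+\gamma P^aV_{t-1}$ in place of $V_t$. These estimates have error at most $\gamma^tH\bar R$ and range at most $H\bar R$, which is all that we used. The Bellman operator of the reduced model is a contraction with constant at most $1-3/(4H)$. It moves $V^*=\max_aQ^a$ by at most $\max_a\|\Pi_{\Gamma_n^a}Q^a-Q^a\|_\infty\le\frac94\cdot2\theta_j$. The calculation in (b) now applies. □

The sequence in Theorem 3.1 begins with a feature that separates all states, as a Krylov basis does when the reward is generic. We can also keep the initial basis of Comanici et al. and drop only their maximality assumption. Aggregating by value, in the spirit of the adaptive methods cited in the introduction, gives the following.

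**Proposition 3.1.** *For every $\kappa\in(0,1]$ there is a refining sequence of stable bases with $\Gamma_1=\Delta(\equiv_1)$ and $|\Gamma_n|\le|\Gamma_1|\big(|A|\lceil3/(\gamma\kappa)\rceil\big)^{n-1}$, such that both $V^*_{\Gamma_n}$ and $\hat V^*_{\Gamma_n}$ are within $(1+\kappa)\gamma^nH\bar R$ of $V^*$.*

For $\gamma>1/2$ and small $\kappa$, this error is below the original bound $\gamma^{n+1}H^2\bar R$.

*Proof.* We first build nested partitions $\mathcal P_n$ whose blocks are unions of $\equiv_n$-classes. On each block, $V_n$ will vary by at most $\frac\kappa2\gamma^n\bar R$, and a single action will attain the maximum in $T^*V_{n-1}$. Take $\mathcal P_1=S/{\equiv_1}$. By (1), $V_n$ varies by at most $(1+\frac\kappa2)\gamma^{n-1}\bar R$ on a block of $\mathcal P_{n-1}$. Split each block according to $\lceil3/(\gamma\kappa)\rceil$ intervals of values of $V_n$ and according to the first maximizing action. Both are constant on $\equiv_n$-classes. If nothing is split and $\mathcal P_{n-1}\ne S/{\equiv_n}$, split off one class from a block containing several. The partitions grow strictly up to some step $N$, from which point they equal the bisimilarity partition.

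Let $\Pi$ be the projection for $\mathcal P_n$, and let $T'$ be either projected operator. The common maximizing action and $V_{n-1}\le V_n$ give $\Pi V_n\le T'V_n\le\Pi V_{n+1}$. Hence

$$-\tfrac\kappa2\gamma^n\bar R\le T'V_n-V_n\le(1+\tfrac\kappa2)\gamma^n\bar R.$$

The operator $T'$ is monotone, and $T'(f+c)=T'f+\gamma c$ for constants $c$. So its fixed point minus $V_n$ obeys the same bounds multiplied by $H$. By (1), its error is at most $(1+\frac\kappa2)\gamma^nH\bar R$.

It remains to enforce refinement. Extend $\Delta(\equiv_1)$ successively to bases of the spans of the $\mathcal P_n$. For $2\le n\le N$, add $\tau\iota_n$ to one feature introduced at step $n$. Choose $\iota_n\in\operatorname{span}\Delta(\equiv_n)$ so that its expectation distinguishes any two point masses or transition distributions that differ on some $\equiv_n$-class. This excludes only finitely many hyperplanes. For all small $\tau>0$, the perturbed feature has the same property. Then the features of $\Gamma_n$ separate exactly the $\equiv_n$-classes, and $\sim_{\Gamma_n}$ equals $\equiv_{n+1}$, so $\Gamma_n\ltimes\Gamma_{n+1}$.

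For $n\ge N$, the span is unchanged. For the finitely many $n<N$, the projections and fixed points are continuous at $\tau=0$. A sufficiently small $\tau$ therefore gives stability and the stated error. □

## 4 Lower bounds on size and look-ahead

In this section $\mu$ is uniform. All examples have one action, so $V_\Gamma^*=\hat V_\Gamma^*$.

We use the following theorem of Zippin [1981]. *There is a function $\Phi$ with $\Phi(\eta)\to0$ as $\eta\to0$ such that every $d$-dimensional $\mathcal P_{1+\eta}$ space, for small $\eta$, has Banach–Mazur distance at most $1+\Phi(\eta)$ from $\ell_\infty^d$.* The range of a projection of norm at most $1+\eta$ on $\ell_\infty(S)$ is such a space.

The next lemma limits how many spread-out directions can be added to a nested family. It is related in spirit to the results of Olevskii [1967] on Lebesgue functions of bounded orthonormal systems.

**Lemma 4.1.** *There are absolute constants $\eta_0\in(0,1/2]$ and $C_1$ with the following property. Let $W_0\subset\dots\subset W_m$, $m\geq 1$, have orthogonal projections with $\|\Pi_k\|_\infty\le1+\eta_0$. If $0\ne h_k\in W_k$ and $h_k\perp W_{k-1}$, then*

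$$\sum_{k=1}^m\frac{\|h_k\|_1}{\|h_k\|_\infty}\le C_1\ln(2\dim W_m).$$

*Proof.* Below, $o(1)$ denotes quantities tending to zero with $\eta_0$, uniformly in everything else. Put $v_x^k=\Pi_k\chi(\{x\})/\mu(x)$. Self-adjointness gives $v^k_x(y)=v^k_y(x)$ and $\|v^k_x\|_1\le1+\eta_0$. Also $\Pi_kg=\mathbb E_{x\sim\mu}[g(x)v^k_x]$. Call a function *flat* if it equals $\sigma/\mu(B)$, where $\sigma$ is $\pm1$ on a nonempty set $B$ and zero elsewhere.

*Step 1: most $v^k_x$ are nearly flat.* We show that for some $\delta=o(1)$, the set $X_k$ of states $x$ for which $v_x^k$ is within $\delta$ of a flat function in $\|\cdot\|_1$ satisfies

$$\|w\chi(S\setminus X_k)\|_1\le\delta\|w\|_1\qquad\text{for all }w\in W_k. \tag{7}$$

Testing against $\Pi_k\operatorname{sgn}w$ shows that $(W_k,\|\cdot\|_1)$ is $(1+\eta_0)$-isomorphic to the dual of $(W_k,\|\cdot\|_\infty)$. By Zippin's theorem, it has a basis $(\lambda_i)$ with $\|\lambda_i\|_1=1$ and $\sum|a_i|\le(1+o(1))\|\sum a_i\lambda_i\|_1$. The coefficients of each $v^k_x$ thus have absolute sum at most $1+\alpha$, with $0<\alpha=o(1)$.

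Fix $\lambda=\lambda_i$, and let $\nu=|\lambda|\mu$. Let $a(x)$ be the coefficient of $\lambda$ in $\operatorname{sgn}(\lambda(x))v^k_x$. Since $\Pi_k\lambda=\lambda$, we have $\mathbb E_\nu a=1$. Therefore

$$\mathbb E_{x\sim\nu}\|\operatorname{sgn}(\lambda(x))v^k_x-\lambda\|_1\le\mathbb E_\nu\big[|1-a|+1+\alpha-|a|\big]\le\mathbb E_\nu\big[2(1+\alpha-a)+\alpha\big]=3\alpha. \tag{8}$$

For independent $x,y\sim\nu$, it follows that $\mathbb E\big||v^k_x(y)|/|\lambda(y)|-1\big|\le3\alpha$. By symmetry, the same holds with $\lambda(x)$ in the denominator. Markov's inequality gives $|\lambda(y)|/|\lambda(x)|=1+o(1)$ with probability $1-o(1)$. Fixing a suitable $x$, we find a set of $\nu$-measure $1-o(1)$ on which $|\lambda|$ is constant up to a factor $1+o(1)$. So $\lambda$ is within $o(1)$ of a flat function.

By (8) and Markov's inequality, $\nu(S\setminus X_k)=o(1)$ for a suitable $\delta=o(1)$. Expanding $w$ in the basis, and enlarging $\delta$ if needed, gives (7). Fix $\eta_0$ so that $\delta<1/160$.

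*Step 2: many $v^k_x$ change at step $k$.* Let $G_k=\{x\in X_k:\|v_x^k-v_x^{k-1}\|_1>1/2\}$. We have $h_k=\mathbb E_x[h_k(x)(v_x^k-v_x^{k-1})]$ and $\|v_x^k-v_x^{k-1}\|_1\le3$. By (7),

$$\|h_k\|_1\le(\tfrac12+3\delta)\|h_k\|_1+3\|h_k\|_\infty\,\mu(G_k).$$

Hence $\|h_k\|_1/\|h_k\|_\infty\le12\mu(G_k)$.

*Step 3: each change shrinks a support.* Let $x\in G_k\cap G_{k'}$ with $k<k'$. Write $v=v_x^k$ and $v'=v_x^{k'}$, with flat approximations $F=\sigma/\mu(B)$ and $F'=\sigma'/\mu(B')$. Since $v'-v_x^{k'-1}=(I-\Pi_{k'-1})(v'-v)$, we have $\|v'-v\|_1\ge1/5$.

Suppose that $\mu(B')>\frac{19}{20}\mu(B)$. As $\Pi_kv'=\Pi_kv=v$, both $\Pi_kF'$ and $\Pi_kF$ are within $3\delta$ of $F$. Thus

$$1-3\delta\le\langle\Pi_kF',\sigma\rangle=\langle F',\Pi_k\sigma\rangle\le\langle F',\sigma\rangle+3\delta\frac{\mu(B)}{\mu(B')}.$$

So the set $Y$ on which $\sigma=\sigma'\ne0$ has $\mu(Y)\ge(1-7\delta)\mu(B')$, and

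$$\|F-F'\|_1=2-\frac{2\mu(Y)}{\max\{\mu(B),\mu(B')\}}\le\frac1{10}+14\delta.$$

This gives $\|v-v'\|_1\le\frac1{10}+16\delta<\frac15$, a contradiction. Hence $\mu(B')\le\frac{19}{20}\mu(B)$.

*Step 4: counting.* Suppose that $x$ lies in $r\ge1$ of the sets $G_k$. For the last of them, Step 3 gives $\mu(B)\le(19/20)^{r-1}$. On the other hand, $\frac12\le\langle v_x^k,\sigma\rangle\le\|v_x^m\|_2\sqrt{\mu(B)}$. Thus $r\le1+20\ln(1+4\|v_x^m\|_2^2)$. Since $\mathbb E_x\|v_x^m\|_2^2=\dim W_m$, Jensen's inequality gives $\sum_k\mu(G_k)\le1+20\ln(1+4\dim W_m)$. Together with Step 2, this proves the lemma. □

Fix $\gamma$ and $K\ge1$. Call a basis *$n$-accurate* if it is stable and $\|V^*_\Gamma-V^*\|_\infty\le K\gamma^n\bar R$.

**Theorem 4.1.** *There is $c=c(\gamma,K)>0$ such that the following hold for all large $n$. In (b) and (c), assume $\gamma\ge1/(1+\eta_0)$.*

*(a) In some MDP, every $n$-accurate basis has at least $cn$ elements.*

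*(b) Suppose that a strategy produces, on every MDP, $k$-accurate bases $\Gamma_k$ for $k\le n$, with $|\Gamma_n|\le N$. Suppose also that it has look-ahead $k+\ell$ at each step $k\le n$, where $\ell\ge0$. Then, with $M=\ell+\lceil\log_{1/\gamma}(4K)\rceil$,*

$$C_1\ln(2N)\ge\frac{\gamma^\ell}{36K}\left\lfloor\frac{n-1}M\right\rfloor. \tag{9}$$

*In particular, $N=n^{O(1)}$ requires $\ell\ge\log_{1/\gamma}n-2\log_{1/\gamma}\ln n-O(1)$.*

*(c) In some MDP with two reward values, every refining sequence that starts from $\Delta(\equiv_1)$ and is $k$-accurate at each step $k\le n$ has $|\Gamma_n|\ge e^{cn}$.*

*Proof.* (a) Let $q=\lceil1+36/\gamma\rceil$, and let $m$ be the largest integer with $q^{-m}\ge2K\gamma^n$. For $1\le i\le m$, take a set $Y_i$ of $q^{2i}$ absorbing states with reward $(1-\gamma)q^{-i}$. Then $\bar R\le1$. Let $\Gamma$ be $n$-accurate, with projection $\Pi$, and put $w_i=V^*_\Gamma\chi(Y_i)$. On $Y_i$, this function lies between $q^{-i}/2$ and $3q^{-i}/2$.

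We use counting measure, which defines the same projection. Then $\|w_i\|_2^2\ge1/4$, and for $i<k$,

$$|\langle\Pi w_k,w_i\rangle|\le\gamma^{-1}\|w_k\|_\infty\|w_i\|_1\le\frac9{4\gamma}q^{i-k}.$$

By symmetry, $\sum_{k\ne i}|\langle\Pi w_k,w_i\rangle|\le1/8$ for each $i$. Since $\Pi$ fixes $\sum_kw_k$, we obtain $\langle\Pi w_i,w_i\rangle\ge\|w_i\|_2^2/2$. The $w_i$ are orthogonal, so $|\Gamma|=\operatorname{tr}\Pi\ge m/2$, which is linear in $n$.

(b) Let $d=n+\ell$, and let $b=(b_0,\dots,b_{d-1}):S\to\{\pm1\}^d$ be surjective. Give state $s$ the reward $b_0(s)$, and send it to a state labelled $(b_1(s),\dots,b_{d-1}(s),1)$. Then $\bar R=2$ and

$$V^*=\sum_{t<d}\gamma^tb_t+\gamma^dH.$$

Two states of such MDPs are $t$-step bisimilar exactly when their first $t$ rewards agree. Hence $\Pi_k=\Pi_{\Gamma_k}$ depends only on $b_0,\dots,b_{k+\ell-1}$. Set $\Pi_k=0$ if these functions have no surjective completion.

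Now draw all the signs independently and uniformly. For $k<n$, independence gives $\mathbb E\|\Pi_kb_{k+\ell}\|_2^2\le N/|S|$. The inner products between distinct functions among $1,b_0,\dots,b_{d-1}$ have second moment $1/|S|$. Also, $b$ is surjective with probability tending to one as $|S|\to\infty$. So for any $\xi>0$, we can fix a surjective $b$ for which all these norms and inner products have modulus at most $\xi$.

For $k+M\le n$, put

$$h=(I-\Pi_k)V^*_{\Gamma_{k+M}}=(I-\Pi_k)\big(V^*_{\Gamma_{k+M}}-V^*_{\Gamma_k}\big).$$

This function lies in $\operatorname{span}\Gamma_{k+M}$ and is orthogonal to $\Gamma_k$. Accuracy gives $\|h\|_\infty\le12K\gamma^k$. For small enough $\xi$, it also gives

$$\|h\|_1\ge\langle h,b_{k+\ell}\rangle\ge\gamma^{k+\ell}-2K\gamma^{k+M}-(2H+2K)\xi\ge\gamma^{k+\ell}/3.$$

Applying Lemma 4.1 to the spans of $\Gamma_1,\Gamma_{1+M},\Gamma_{1+2M},\dots$ proves (9). If $N=n^{O(1)}$ and $\ell\le\log_{1/\gamma}n$, then (9) gives $\gamma^{-\ell}=\Omega(n/\ln^2n)$, which is the last claim.

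(c) Use the same MDP with $S=\{\pm1\}^n$ and $b$ the identity. By induction from the definition of refinement, $\Gamma_k\subseteq\operatorname{span}\Delta(\equiv_k)$. Its features are thus functions of $b_0,\dots,b_{k-1}$, so $\Pi_kb_k=0$. The argument for (9) applies with $\ell=0$, $\xi=0$ and $N=|\Gamma_n|$. □

## 5 Discussion

The geometric error bound for basis refinement does not require maximal refinements. For a fixed discount, $\Theta(n)$ features are necessary and sufficient among stable bases. For $\gamma$ near one, the extra look-ahead needed to keep the size polynomial is $\log_{1/\gamma}n\pm O(\log\log n)$. In the same range, sequences that start from the reward partition have optimal size $e^{\Theta(n)}$ for fixed $|A|$ and $|\Gamma_1|\ge 2$. Thus both of the departures made in Theorem 3.1, a different initial basis and some extra look-ahead, are unavoidable. The extra look-ahead is also what removes the factor $H^2$ from the error bound.

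These results concern representation, and they do not solve an MDP faster than value iteration. Our correction features are perturbed multi-step Bellman errors of value iterates. They give one form of the adaptation to control suggested by Comanici et al., but say nothing about the traditional rule of adding the Bellman error of the projected solution.

Two questions remain open. For the reduced model, our linear bound uses a separate basis for each action, and we do not know whether one shared basis of linear size suffices. Our lower bounds also assume stability in the sense of Definition 3.1, which is sufficient but not necessary for convergence, and a weaker requirement might allow smaller bases.

## References

D. P. Bertsekas and D. A. Castañon. Adaptive Aggregation Methods for Infinite Horizon Dynamic Programming. *IEEE Transactions on Automatic Control*, 34, 1989.

G. Chen, J. D. Gaebler, M. Peng, C. Sun, and Y. Ye. An Adaptive State Aggregation Algorithm for Markov Decision Processes. arXiv:2107.11053, 2021.

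G. Comanici, D. Precup, and P. Panangaden. Basis Refinement Strategies for Linear Value Function Approximation in MDPs. In *NIPS*, 2015.

M. Fathi and C.-G. Lee. Approximate Dynamic Programming with Basis Function Learning. arXiv:2611.24737, 2026.

D. Ghosh and M. G. Bellemare. Representations for Stable Off-Policy Reinforcement Learning. In *ICML*, 2020.

G. J. Gordon. Stable Function Approximation in Dynamic Programming. In *ICML*, 1995.

J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.

A. M. Olevskii. The Order of Growth of the Lebesgue Functions of Bounded Orthonormal Systems. *Doklady Akademii Nauk SSSR*, 176(6):1247–1250, 1967.

R. Parr, C. Painter-Wakefield, L. Li, and M. L. Littman. Analyzing Feature Generation for Value-Function Approximation. In *ICML*, 2007.

A. Pełczyński and H. P. Rosenthal. Localization Techniques in $L^p$ Spaces. *Studia Mathematica*, 52, 1975.

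I. Szita and A. Lőrincz. Factored Value Iteration Converges. arXiv:0801.2069, 2008.

J. N. Tsitsiklis and B. Van Roy. Feature-Based Methods for Large Scale Dynamic Programming. *Machine Learning*, 22:59–94, 1996.

E. Xia and M. J. Wainwright. Krylov–Bellman Boosting: Super-Linear Policy Evaluation in General State Spaces. arXiv:2210.11377, 2022.

M. Zippin. The Finite-Dimensional $P_\lambda$ Spaces with Small $\lambda$. *Israel Journal of Mathematics*, 39(4):359–364, 1981. Correction in volume 48, 1984.
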